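# How Far Can Bilinear Factor Robust PCA Be Improved? Exact Errors under Hyper-Laplacian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shang, Cheng, Liu, Luo and Lin derived two non-convex models for robust PCA, $(\mathrm{S{+}L})_{1/2}$ and $(\mathrm{S{+}L})_{2/3}$, from a hyper-Laplacian description of outliers. We ask how far these models are from optimal when the noise is i.i.d. with exactly that density, proportional to $e^{-|x|^\alpha}$. The signal is an $n\times n$ matrix of fixed rank with Gaussian factors, a fixed fraction of its entries is observed, and the signal-to-noise ratio $\gamma$ is fixed as $n\to\infty$.

For $\alpha=1/2$ we find the exact limiting error of the global minimizers of $(\mathrm{S{+}L})_{1/2}$ under the best tuning. They are no better than the zero matrix for $\gamma\le2$, and they are Bayes optimal for $\gamma\ge5$. For $1<\gamma<5$ an explicit spectral estimator is strictly better. No estimator reduces their squared error by more than 25%, and this reduction is attained at $\gamma=2$. With the recommended parameter $\lambda=\sqrt n$, an overestimated rank and more than half of the entries observed, their relative error diverges. For $(\mathrm{S{+}L})_{2/3}$ with an added entrywise bound, the numbers 2, 5 and 25% become 5/3, 3 and 16%.

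## 1 Introduction

Robust principal component analysis (RPCA) estimates a low-rank matrix from incomplete and grossly corrupted entries. Shang *et al.* [1] fitted the outliers in video data by hyper-Laplacian densities with exponents $1/2$ and $2/3$. They paired the corresponding $\ell_\alpha$ losses with two penalties on bilinear factors, and showed that these penalties are powers of Schatten quasi-norms. Their models did well in experiments, and they left the recovery theory as future work.

We ask how much accuracy remains to be gained. To make the question precise, we take the noise law from the motivation of [1] and the Gaussian factors from its synthetic experiments. The loss is then the exact negative log-likelihood. We scale the signal so that the best possible relative error has a nontrivial limit.

Two features of $(\mathrm{S{+}L})_{1/2}$ put it outside the usual theory of spiked matrices. First, its noise density has a cusp with infinite Fisher information. Second, the model has no incoherence constraint, and its loss grows very slowly. A candidate matrix can therefore concentrate on a few rows and columns, where it sees the noise at a different scale and pays much less than a quadratic cost. No single quadratic function approximates the loss on all candidates.

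Our contributions, all in the setting of the abstract, are the following.

1. We prove a lower bound on the error of every global minimizer of $(\mathrm{S{+}L})_{1/2}$, valid even for data-dependent regularization, and show that it is attained. The main step is a sharp bound on the likelihood over low-rank matrices of bounded norm, coherent or not.
2. We compare this error with the Bayes error, which a simple algorithm attains. The largest possible improvement is exactly 25%.
3. We construct an example showing that the global minimizers diverge when $\lambda=\sqrt n$, the rank parameter exceeds the true rank, and more than half of the entries are observed. The best error is reached with $\lambda$ of order $n^{3/4}(\log n)^{1/4}$.
4. We find the exact tuned error for each exponent in $(1/2,1)$, including $2/3$, when an entrywise bound is added to the model.

## 2 Related Work

### 2.1 Error Bounds for Low-Rank Estimators

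Rohde and Tsybakov [2] obtained rates for least squares with a Schatten quasi-norm penalty. Error bounds for critical points of factored versions appear in [3] and, recently, in [4]. Elsener and van de Geer [5] treated convex robust losses. Agarwal *et al.* [6] analyzed noisy RPCA under an entrywise bound, of the kind we use for $\alpha>1/2$. These results do not identify a limiting error, so they cannot decide whether a given model can be improved by a constant factor.

### 2.2 Spiked Matrix Models

Exact errors are known for singular value shrinkage in white noise [7], [8], [9], and exact Bayes errors are known for Gaussian noise [10]. The closest precedent for our error formula is the analysis of hard thresholding by Gavish and Donoho [9]. Our threshold $3-2\alpha$ formally reduces to theirs at $\alpha=0$. The jump in scalar $\ell_\alpha$ thresholding, which we also use, is well known [11].

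For non-Gaussian noise, the reduction to a Gaussian model and the use of PCA on the entrywise score come from [12], [13], [14], [15]; see also [16]. The reductions and spectral guarantees in these works assume a smooth density. The logarithmic correction at exponent $1/2$ is classical for a single location parameter [17]. Our benchmark, Theorem 1, adapts these ideas.

The main new result is Theorem 2. We know of no earlier exact error formula for the global minimizers of a Schatten-$\alpha$ plus $\ell_\alpha$ model.

## 3 Limits of the Bilinear Factor Models

### 3.1 Problem Formulation

Fix $r\ge1$, $\omega\in(0,1]$, $\gamma>0$ and $\alpha\in[1/2,1)$. Let
$$D=L^*+S,\qquad L^*=\theta X,\qquad X=PQ^T,$$
where $P,Q\in\mathbb R^{n\times r}$ have i.i.d. $N(0,1)$ entries. The entries of $S$ are i.i.d. with density
$$f(x)=\frac{e^{-|x|^\alpha}}{2\Gamma(1+1/\alpha)}.$$
Each entry belongs to the observed set $\Omega$ with probability $\omega$, and all these choices are independent. The operator $\mathcal P_\Omega$ sets unobserved entries to zero. We define $\theta>0$ by
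$$\gamma=\omega n\theta^2J,\qquad J=\begin{cases}(\log n)/16,&\alpha=1/2,\\ \alpha^2\,\Gamma(2-1/\alpha)/\Gamma(1/\alpha),&\alpha>1/2.\end{cases}$$
For $\alpha>1/2$, $J$ is the Fisher information of $f$. The relative error of an estimate is
$$\operatorname{err}(L)=\|L-L^*\|_F^2/(rn^2\theta^2).$$

By Theorems 1 and 2 of [1], the two bilinear models with rank parameter $d$ are the cases $\alpha=1/2$ and $\alpha=2/3$ of
$$\min_{\operatorname{rank}L\le d}\ \lambda\sum_k\sigma_k(L)^\alpha+\sum_{(i,j)\in\Omega}|D_{ij}-L_{ij}|^\alpha.\tag{1}$$

We use the scales
$$K=(\log n)^5,\qquad a=\frac{n\theta}{\sqrt\gamma}=\sqrt{\frac n{\omega J}},\qquad b=\frac{aK^2}{n}.$$
With probability tending to one (w.h.p.), $\max|X_{ij}|=O(\log n)$, and hence $\max|L^*_{ij}|\le b$.

**Definition 1.** Put $q=(1-1/\gamma)_+$, $\mathcal E_*(\gamma)=1-q^2$, and
$$\mathcal E_\alpha(\gamma)=\begin{cases}1,&\gamma\le3-2\alpha,\\[2pt] \mathcal E_*(\gamma)+\Big(\dfrac{4-3\alpha-\alpha\gamma}{(2-\alpha)\gamma}\Big)^2,&3-2\alpha<\gamma<4/\alpha-3,\\[6pt] \mathcal E_*(\gamma),&\gamma\ge4/\alpha-3.\end{cases}$$

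**Theorem 1 (benchmark).** *Every sequence of estimators satisfies $\liminf\mathbb E\operatorname{err}(\widehat L)\ge\mathcal E_*(\gamma)$. The error of Algorithm 1 below tends to $\mathcal E_*(\gamma)$ in probability and in mean.*

The proof is in Appendix D. The bound also applies to limits in probability, since an estimate with Frobenius norm above $3\sqrt r\,n\theta$ can be replaced by zero.

### 3.2 The Double Nuclear Norm Model

**Theorem 2.** *Let $\alpha=1/2$, fix $d\ge r$, and let $\widehat L$ be any global minimizer of (1).*

*(I) For every choice of $\lambda>0$, which may depend on $n$ and on the data, and every $\eta>0$, w.h.p. $\operatorname{err}(\widehat L)\ge\mathcal E_\alpha(\gamma)-\eta$.*

*(II) If $d=r$, there is a deterministic $\lambda$ of order $na^{-\alpha}$ for which $\operatorname{err}(\widehat L)\to\mathcal E_\alpha(\gamma)$ in probability.*

*(III) If $d>r$, $\omega>1/2$ and $0<\lambda\le n^{2/3}$, then $\operatorname{err}(\widehat L)\to\infty$ in probability.*

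Part (III) covers the value $\lambda=\sqrt n$ recommended in [1]. For $\gamma>5$, the proof of (II) gives the explicit choice
$$\lambda=2(\gamma-1)^{1/2}\gamma^{-3/4}\,n^{3/4}(\omega\log n)^{1/4}.$$

### 3.3 The Frobenius/Nuclear Norm Model

**Theorem 3.** *Let $1/2<\alpha<1$, fix $d\ge r$, and add the constraint $\max|L_{ij}|\le b$ to (1). Then statements (I) and (II) of Theorem 2 hold for its global minimizers.*

The ratio $\mathcal E_*/\mathcal E_\alpha$ decreases on $[1,3-2\alpha]$. On $[3-2\alpha,4/\alpha-3]$ it increases, because
$$\frac{\mathcal E_\alpha-\mathcal E_*}{\mathcal E_*}=\frac{(4-3\alpha-\alpha\gamma)^2}{(2-\alpha)^2(2\gamma-1)}$$
decreases there. Its minimum is therefore at $\gamma=3-2\alpha$, which gives Table 1.

**Table 1.** The optimally tuned models compared with the best estimator.

| Model | No better than zero | Strictly improvable | Largest reduction of squared error |
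|---|---|---|---|
| $(\mathrm{S{+}L})_{1/2}$ | $\gamma\le2$ | $1<\gamma<5$ | 25%, at $\gamma=2$ |
| $(\mathrm{S{+}L})_{2/3}$ with entrywise bound | $\gamma\le5/3$ | $1<\gamma<3$ | 16%, at $\gamma=5/3$ |

## 4 An Optimal Algorithm

Let $\psi(x)=\alpha\operatorname{sgn}(x)|x|^{\alpha-1}$ be the score of $f$. For $\beta>0$, put
$$\psi_\beta(x)=\psi(x)\mathbf 1\{|x|>\beta\},\qquad J_\beta=\mathbb E\,\psi_\beta(S_{11})^2.$$
When $\alpha=1/2$,
$$J_\beta=\frac18\int_\beta^\infty \frac{e^{-\sqrt x}}{x}\,dx=\frac18\log\frac1\beta+O(1)\qquad(\beta\le1).$$
Thus $J_b=(1+o(1))J$ for every $\alpha\in[1/2,1)$.

**Algorithm 1** (PCA of the truncated score).

*Input:* $\mathcal P_\Omega(D)$ and the parameters $r,\omega,\gamma,\alpha$.

1. Form $Y'=\mathcal P_\Omega(\psi_b(D))/\sqrt{n\omega J}$, applying $\psi_b$ entrywise.
2. Compute its leading $r$ singular pairs $(u_k,v_k)$.

*Output:* $a\sqrt\gamma\,q\sum_{k\le r}u_kv_k^T$.

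## 5 Analysis of the Models

Constants $C$ may depend on all fixed parameters. For random quantities, $o(1)$ means convergence to zero in probability, uniformly over the matrices under discussion.

### 5.1 Local Behavior of the Loss

Write $L=aM$ and $M^*=\sqrt\gamma X/n$. Then $\operatorname{err}(L)=\|M-M^*\|_F^2/(r\gamma)$ and $\|M^*\|_F^2=r\gamma+o(1)$. Index entries by $e$, put $\delta_e=\mathbf 1\{e\in\Omega\}$, and define
$$G(M)=\frac1n\sum_e\delta_e\big(|S_e|^\alpha-|S_e+a(M_e^*-M_e)|^\alpha\big).$$
Problem (1) is equivalent to maximizing
$$G(M)-\kappa\sum_k\sigma_k(M)^\alpha,\qquad\kappa=\lambda a^\alpha/n.\tag{2}$$
Likelihood ratios have mean one. Hence, for any deterministic set $E$ of entries and deterministic shifts $t_e$,
$$\mathbb E\exp\sum_{e\in E}\delta_e(|S_e|^\alpha-|S_e+t_e|^\alpha)=1.\tag{3}$$

We start with three lemmas, proved in Appendices A–C. Let $\Lambda(u)=\log(\mathrm e+1/u)$ if $\alpha=1/2$, and $\Lambda(u)=1$ otherwise.

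**Lemma 1.** *Let $S$ be a scalar with density $f$, and let $\Phi(t)=\mathbb E(|S+t|^\alpha-|S|^\alpha)$.*

*(a) With $u=|t-t'|$, we have $\mathbb E(|S+t|^\alpha-|S+t'|^\alpha)^2\le Cu^2\Lambda(u)$. Also $|\Phi'(t)|\le C|t|\Lambda(|t|)$.*

*(b) If $|t|\le2\beta$, then $R=|S+t|^\alpha-|S|^\alpha-t\psi_\beta(S)$ satisfies $|R|\le C|t|^\alpha$ and*
$$\mathbb ER^2+|\mathbb ER-J_\beta t^2/2|\le C\beta^{2\alpha-1}t^2\log(\mathrm e+\beta/|t|).$$

*(c) If $|t|\le\beta$, then $\mathbb E(\psi_\beta(S+t)-\psi_\beta(S))^2\le C\beta^{2\alpha-1}$ and $\mathbb E\psi_\beta(S+t)=t(J_\beta+O(\beta^{2\alpha-1}))$.*

Put $W=\mathcal P_\Omega(\psi_b(S))/\sqrt{n\omega J}$ and $Y=M^*+W$. Define $\varphi(\nu)=\nu+1/\nu$ for $\nu>1$ and $\varphi(\nu)=2$ for $0\le\nu\le1$. For $|h|<1$, let
$$y_k^h=\begin{cases}\varphi((1+h)\sqrt\gamma),&k\le r,\\2,&k>r,\end{cases}\qquad y_k=y_k^0,\qquad y=y_1.$$

For a matrix $A$, write $\mathcal D(A)=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}$. Let $s(z)=\int(z-x)^{-1}d\mu_{\rm sc}(x)$, where $\mu_{\rm sc}$ is the semicircle law on $[-2,2]$. Then $z-s(z)=1/s(z)$, and $s(\varphi(\nu))=1/\nu$ for $\nu>1$.

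**Lemma 2.** *The following limits hold in probability. They also hold if $W$ is replaced by an independent matrix with i.i.d. $N(0,1/n)$ entries.*

*(a) $\|W\|\to2$, the spectral distribution of $\mathcal D(W)$ tends to $\mu_{\rm sc}$, and $\sigma_k((1+h)M^*+W)\to y_k^h$ for fixed $k,h$.*

*(b) The singular pairs of $Y$ satisfy $u_k^TXv_k/n\to q$ for $k\le r$, and $\sum_{k\le n}(u_k^TXv_k/n)^2\to rq^2$.*

*(c) For fixed $d\ge r$ and $\varepsilon>0$, there are asymptotically orthonormal systems $(\tilde u_k)_{k\le d}$ and $(\tilde v_k)_{k\le d}$ such that $\tilde u_k^TY\tilde v_k\ge y_k-\varepsilon-o(1)$. W.h.p. all their coordinates are at most $(\log n)/\sqrt n$ in absolute value.*

**Lemma 3.** *Fix $d$. W.h.p., all $M,M'$ of rank at most $d$ with $\|M-M'\|_F\le1$ satisfy*
$$|G(M)-G(M')|\le C(1+\|M\|_F)\|M-M'\|_F^{1/4},\qquad G(M)\le C\log(2+\|M\|_F).$$

The next lemma linearizes the loss. For $\alpha=1/2$ it allows a different truncation level in each entry.

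**Lemma 4.** *Let $(t_e,\beta_e)_{e\in E}$ be deterministic, with $|t_e|\le2\beta_e$, $\sum t_e^2\le C_0a^2$ and $\sum\beta_e^2\le C_0a^2K^4$. If $\alpha>1/2$, assume also that $\beta_e=b$. Let $R_e$ be the remainders in Lemma 1(b). For each $\eta>0$ there is a sequence $A_n\to\infty$, uniform over these choices, such that*
$$\mathbb P\Big(\Big|\sum_{e\in E}\big(\delta_eR_e-\omega J_{\beta_e}t_e^2/2\big)\Big|>\eta n\Big)\le \mathrm e^{-A_nn}.$$

*Proof.* The function $t^2\log(\mathrm e+\beta/|t|)$ increases with $|t|$, so it is at most $(t^2+\beta^2K^{-4})\log(\mathrm e+K^2)$. By Lemma 1(b), the mean and the variance of the sum are both
$$O(b^{2\alpha-1}a^2\log\log n)=o(n).$$

Put $\tau=(\log n)^{-1/3}$. For large $n$, entries with $|t_e|>\tau$ occur only if $\alpha=1/2$. Their centered summands have total absolute value at most $C\tau^{-3/2}\sum t_e^2=O(n/\sqrt{\log n})$. Every other centered summand is bounded by $C\tau^\alpha=o(1)$. Bernstein's inequality gives the result. ∎

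Call $M$ *flat* if $\max|M_{ij}|\le K^2/n$. This is the constraint of Theorem 3. For fixed $d$ and $\rho$, we have
$$G(M)+r\gamma/2=\langle Y,M\rangle-\tfrac12\|M\|_F^2+o(1)\tag{4}$$
uniformly over flat $M$ with rank at most $d$ and $\|M\|_F\le\rho$.

To see this, note that the set has an $\varepsilon$-net of size $\mathrm e^{O_\varepsilon(n)}$. Condition on $X$ and apply Lemma 4 on the net, with $t=a(M^*-M)$ and $\beta_e=b$. This gives
$$G(M)=\langle W,M-M^*\rangle-\tfrac12\|M-M^*\|_F^2+o(1).$$
The term $\langle W,M^*\rangle$ is centered with variance $O(1/n)$. Finally, Lemma 3 and $\|W\|=O(1)$ extend the estimate from the net as $\varepsilon\to0$.

### 5.2 Coherent Matrices Gain Nothing

Define
$$g(y,z)=\max_{0\le x\le z}(yx-x^2/2).$$
Its partial derivatives are $\partial_zg=(y-z)_+$ and $\partial_yg=\min(y,z)$. Although (4) need not hold for coherent matrices, the upper bound it suggests remains true at $\alpha=1/2$.

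**Proposition 1.** *Fix $d\ge r$, $\rho>0$ and $|h|<1$. If $\alpha=1/2$, then uniformly over all $M$ with rank at most $d$ and $\|M\|_F\le\rho$,*
$$G(M)+r\gamma/2+h\langle M^*,M\rangle\le\sum_{k\le d}g(y_k^h,\sigma_k(M))+o(1).\tag{5}$$
*If $\alpha>1/2$, the same holds over those $M$ that are also flat.*

*Proof.* For flat matrices, combine (4), von Neumann's trace inequality and Lemma 2(a). Now let $\alpha=1/2$. We will compress the large rows and columns of $M$ into a border of width $d$.

**Step 1: Heavy rows and columns.** Write $M=UV^T$, where $U,V\in\mathbb R^{n\times d}$ have Frobenius norm at most $C$. Fix $\varepsilon>0$ and round their entries to multiples of $\varepsilon/\sqrt n$. By Lemma 3, both sides of (5) change by $O(\varepsilon^{1/4})$. It suffices to treat the $\mathrm e^{O_\varepsilon(n)}$ rounded pairs and to let $\varepsilon\to0$ at the end.

Let $U_i,V_j\in\mathbb R^d$ be the rows of the factors, and define the heavy sets
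$$H=\{i:|U_i|>K/\sqrt n\},\qquad H'=\{j:|V_j|>K/\sqrt n\}.$$
Each has at most $Cn/K^2$ elements. The *heavy data* $(H,H',(U_i)_{i\in H},(V_j)_{j\in H'})$ therefore take at most
$$\exp\big(C_\varepsilon n/(\log n)^9\big)\tag{6}$$
values. Subscripts $0$ and $1$ denote light and heavy blocks. We pad blocks with zeros when needed.

The matrix $M^*-M^*_{00}$ has rank at most $2r$ and Frobenius norm $O((\log n)/K)$. By Lemma 3 with rank $d+2r$,
$$G(M)=G(M+M^*-M^*_{00})+o(1).$$
We evaluate the right side, whose shifts are $t=a(M^*_{00}-M)$.

**Step 2: Linearization of each block.** Choose $\beta_e=b$ on block $00$. On row $i$ of block $10$, choose $\beta_e=\beta_i:=a|U_i|K/\sqrt n\ge b$. Treat block $01$ symmetrically. Conditionally on $X$, Lemma 4 applies to all rounded pairs at once.

Block $00$ contributes
$$\langle W_{00}+M^*_{00},M_{00}\rangle-\tfrac12\|M_{00}\|_F^2-r\gamma/2+o(1).$$
Block $10$ contributes
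$$\sum_{j\notin H'}\Big(\frac{\xi_j^TV_j}{\sqrt n}-\frac12V_j^T\Sigma V_j\Big)+o(1),\tag{7}$$
where
$$\xi_j=\frac1{\sqrt{\omega J}}\sum_{i\in H}\delta_{ij}\psi_{\beta_i}(S_{ij})U_i,\qquad\Sigma=\operatorname{Cov}(\xi_j)=\sum_{i\in H}\frac{J_{\beta_i}}JU_iU_i^T.$$
Since $J_{\beta_i}\le J_b$, we have $\Sigma\preceq(1+o(1))U_1^TU_1$. Block $01$ gives the same expression with vectors $\xi_i'$ and covariance $\Sigma'$.

The shifts on block $11$ depend only on the heavy data. By (3), Markov's inequality and (6), that block contributes at most $o(1)$.

For fixed heavy data, the $\xi_j$ are independent and symmetric. Their summands have norm at most $C|U_i|^{1/2}K^{-1/2}J^{-1/4}\le1$, and their covariance is bounded. Hence $\mathbb E\,\mathrm e^{2|\xi_j|}\le C$. Put $\bar\xi_j=\xi_j\mathbf 1\{|\xi_j|\le\log n\}$. Then $\mathbb E\,\mathrm e^{|\xi_j-\bar\xi_j|}\le1+C/n$, so
$$\mathbb P\Big(\sum_j|\xi_j-\bar\xi_j|>n/(\log n)^6\Big)\le C\mathrm e^{-n/(\log n)^6}.$$
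This bound survives a union over (6). Since $|V_j|\le K/\sqrt n$ for light $j$, replacing $\xi_j$ by $\bar\xi_j$ changes (7) by at most $1/\log n$. We truncate the $\xi_i'$ in the same way.

**Step 3: A bordered matrix.** Put $F=(\Sigma+\varepsilon I)^{1/2}$ and $F'=(\Sigma'+\varepsilon I)^{1/2}$. Let $\Xi$ have rows $F^{-1}\bar\xi_j/\sqrt n$, and let $\Xi'$ have rows $F'^{-1}\bar\xi_i'/\sqrt n$. These rows are centered and have covariance at most $I/n$. Define
$$B=FF',\qquad N=\begin{pmatrix}U_0\\F\end{pmatrix}\begin{pmatrix}V_0\\F'\end{pmatrix}^T,\qquad Z=\begin{pmatrix}W_{00}+(1+h)M^*_{00}&\Xi'\\\Xi^T&B\end{pmatrix}.$$
The lower right block of $N$ is also $B$. By Step 2, the left side of (5) is at most
$$\langle Z,N\rangle-\tfrac12\|N\|_F^2-\tfrac12\|B\|_F^2+O(\varepsilon)+o(1).\tag{8}$$

The Gram matrix of the left factor of $N$ is at most $U^TU+2\varepsilon I$. That factor is therefore a contraction applied to $\binom{U}{\sqrt{2\varepsilon}I}$. The same holds on the right, so
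$$\sigma_k(N)\le\sigma_k(M)+O(\sqrt\varepsilon).\tag{9}$$

**Step 4: Singular values of $Z$.** Let $\nu_1\ge\dots\ge\nu_{r+d}$ list $r$ copies of $(1+h)\sqrt\gamma$ together with the singular values of $B$. We claim that, uniformly over the heavy data,
$$\sigma_k(Z)\le\varphi(\nu_k)+o(1)\qquad(k\le d).\tag{10}$$

Fix $\nu>1$, put $\mu=\nu+1/\nu$, and set
$$\mathcal G=(\mu I-\mathcal D(W_{00}))^{-1},\qquad T=\begin{pmatrix}P_0/\sqrt n&\Xi'&0&0\\0&0&Q_0/\sqrt n&\Xi\end{pmatrix}.$$
W.h.p. $\|W_{00}\|\le\|W\|\le(2+\mu)/2$ for all heavy data. Only $o(n)$ rows and columns were deleted. By interlacing and Lemma 2(a), each diagonal block of $\mathcal G$ therefore has trace $n(1/\nu+o(1))$.

For fixed heavy data, the rows of $T$ are independent, centered and independent of $W_{00}$. Their covariances are at most $I/n$ on their nonzero coordinates, and their sub-Gaussian norms are $O_\varepsilon((\log n)/\sqrt n)$. For a fixed unit vector $x$, the mean of $(Tx)^T\mathcal G(Tx)$ given $W_{00}$ is thus at most $1/\nu+o(1)$.

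The Hanson–Wright inequality [18] concerns a vector with independent centered coordinates of sub-Gaussian norm at most $\varsigma$. Its quadratic form in $\mathcal G$ deviates from the mean by more than $\eta$ with probability at most
$$2\exp\Big(-c\min\Big\{\frac{\eta^2}{\varsigma^4\|\mathcal G\|_F^2},\frac\eta{\varsigma^2\|\mathcal G\|}\Big\}\Big).$$
Here this is at most $2\exp(-c_{\varepsilon,\eta}n/(\log n)^4)$. A union over (6) and a finite net of vectors $x$ gives $\|T^T\mathcal GT\|\le1/\nu+o(1)$. Equivalently,
$$\mu I-\mathcal D(W_{00})\succeq(\nu-o(1))TT^T.$$

Now split a vector $x$ into its light coordinates $x_0$ and its $2d$ border coordinates $x_1$. Split $T^Tx_0$ into the part $w$ belonging to $P_0,Q_0$ and the part $\zeta$ belonging to $\Xi',\Xi$. Let
$$\mathcal Q(w,x_1)=(1+h)\sqrt\gamma\,w^T\mathcal D(I_r)w+x_1^T\mathcal D(B)x_1.$$
Then
$$\begin{aligned}x^T(\mu I-\mathcal D(Z))x&\ge(\nu-o(1))(|w|^2+|\zeta|^2)-2|\zeta||x_1|+\mu|x_1|^2-\mathcal Q(w,x_1)\\&\ge(\nu-o(1))(|w|^2+|x_1|^2)-\mathcal Q(w,x_1).\end{aligned}$$
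The second line follows by minimizing over $|\zeta|$ and using $\mu-1/\nu=\nu$.

The eigenvalues of $\mathcal Q$ are $\pm\nu_l$. If $\nu_k\le\nu-o(1)$, the last expression is nonnegative on a subspace of codimension at most $k-1$, so $\sigma_k(Z)\le\varphi(\nu)$. The $\nu_k$ are bounded. Using finer and finer finite grids of $\nu$ proves (10).

**Step 5: The corner costs more than it gains.** Put $z_k=\sigma_k(N)$. By (10) and von Neumann's inequality, (8) is at most
$$\sum_{k\le d}\big(\varphi(\nu_k)z_k-z_k^2/2\big)-\tfrac12\sum_l\sigma_l(B)^2+O(\varepsilon)+o(1).$$
For all $\nu,z\ge0$,
$$\varphi(\nu)z-z^2/2-\nu^2/2\le g(2,z).\tag{11}$$
This is immediate for $\nu\le1$. For $\nu>1$ and $z\le2$, use $(\varphi(\nu)-2)z\le2(\nu-1)\le\nu^2/2$. For $\nu>1$ and $z>2$, the left side is at most $(\varphi(\nu)^2-\nu^2)/2\le3/2$, while $g(2,z)=2$.

Apply (11) to each index $k$ for which $\nu_k$ comes from $B$. There are at most $r$ other indices, and each contributes at most $g(y_1^h,z_k)$. The difference $g(y_1^h,z)-g(2,z)$ is nonnegative and nondecreasing in $z$. The total is therefore at most $\sum_{k\le d}g(y_k^h,z_k)+O(\varepsilon)+o(1)$. Since $g$ is nondecreasing and Lipschitz in $z$, (9) completes the proof. ∎

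### 5.3 Proofs of Theorems 2 and 3

We first record a scalar fact. Put $c_\alpha=2(1-\alpha)/(2-\alpha)$, and for $\kappa>0$ consider
$$p(z)=yz-z^2/2-\kappa z^\alpha,\qquad z\ge0.$$
At a positive stationary point, $\kappa z^\alpha=z(y-z)/\alpha$. Substitution shows that $p(z)\ge0$ there if and only if $z\ge c_\alpha y$. Thus every nonzero maximizer is at least $c_\alpha y$.

Conversely, each $z\in(c_\alpha y,y)$ is the unique maximizer for
$$\kappa=(y-z)z^{1-\alpha}/\alpha.\tag{12}$$
Indeed, $z$ is stationary and $p(z)>0$. Since $p'$ is strictly concave and tends to $-\infty$ at both ends of $(0,\infty)$, no other stationary point has positive value. For large $\kappa$, the unique maximizer is zero.

*Proof of (I), in both theorems.* Suppose that $\operatorname{err}(\widehat L)<\mathcal E_\alpha-\eta$ with probability bounded away from zero along a subsequence. Pass to a further subsequence along which (4), (5) and Lemma 2 hold almost surely for all rational values of their parameters. Choose an outcome at which the error inequality holds infinitely often, and keep only those $n$.

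Since $\mathcal E_\alpha\le1$, the matrices $\widehat M=\widehat L/a$ are bounded in Frobenius norm. We may assume that $\sigma_k(\widehat M)\to z_k$ and that the parameter in (2) tends to some $\kappa\in[0,\infty]$. If $\kappa=\infty$, comparison with $M=0$ forces all $z_k=0$. The error then tends to $1$, a contradiction.

So let $\kappa<\infty$. The matrices $\sum_kx_k\tilde u_k\tilde v_k^T$ from Lemma 2(c) are flat for bounded $x_k$. By (4), the optimal value of (2), plus $r\gamma/2$, is asymptotically at least
$$\sum_k\max_{x\ge0}(y_kx-x^2/2-\kappa x^\alpha)=\sum_k\max_{x\ge0}\big(g(y_k,x)-\kappa x^\alpha\big).$$
Comparing this with (5) at $h=0$ shows that each $z_k$ maximizes $g(y_k,x)-\kappa x^\alpha$, and that
$$G(\widehat M)+r\gamma/2\to\sum_kg(y_k,z_k).\tag{13}$$
For $k\le r$, either $z_k\ge y$ or $z_k$ maximizes $p$ with $\kappa>0$. In both cases $z_k\in\{0\}\cup[c_\alpha y,\infty)$.

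Subtracting (13) from (5) gives
$$h\langle M^*,\widehat M\rangle\le\sum_{k\le r}\big(g(y_k^h,z_k)-g(y,z_k)\big)+o(1).$$
The derivative of $y_1^h$ at $h=0$ is $x_*:=\sqrt\gamma\,q$, also when $\gamma=1$. Letting $h\to0$ from both sides yields
$$\langle M^*,\widehat M\rangle\to x_*\sum_{k\le r}\min(y,z_k).$$
Consequently,
$$\lim\operatorname{err}(\widehat L)\ge1-q^2+\frac1{r\gamma}\sum_{k\le r}(z_k-x_*)^2,\tag{14}$$
with equality if $d=r$ and all $z_k\le y$.

It remains to check that
$$\mathcal E_\alpha(\gamma)=1-q^2+\gamma^{-1}\operatorname{dist}\big(x_*,\{0\}\cup[c_\alpha y,\infty)\big)^2.\tag{15}$$
For $\gamma\le1$, both sides equal $1$. For $\gamma>1$, we have $x_*=(\gamma-1)/\sqrt\gamma$ and $y=(\gamma+1)/\sqrt\gamma$. The distance is then
$$\gamma^{-1/2}\min\Big\{\gamma-1,\frac{(4-3\alpha-\alpha\gamma)_+}{2-\alpha}\Big\},$$
which gives Definition 1. Now (14) and (15) contradict the choice of the outcome. ∎

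*Proof of (II), in both theorems.* Fix $\kappa>0$ for which $p$ has a unique maximizer $z$, and take $\lambda=\kappa na^{-\alpha}$. Lemma 3 and comparison with zero give, w.h.p.,
$$\kappa\|\widehat M\|_F^\alpha\le G(\widehat M)-G(0)\le C\log(2+\|\widehat M\|_F).$$
So $\widehat M$ is bounded w.h.p. The preceding argument now shows that the error tends in probability to $1-q^2+(z-x_*)^2/\gamma$.

The point nearest to $x_*$ in (15) lies in $\{0\}\cup[c_\alpha y,y)$. By the scalar fact, we can choose $z$ equal to it unless it is $c_\alpha y$. In that case, let $z$ decrease to $c_\alpha y$ sufficiently slowly with $n$. The values (12) then converge to a positive constant. ∎

*Proof of Theorem 2(III).* We use each spare rank to fit one whole row and one whole column of noise. The device is a single very large entry, as in the ill-posedness examples of Tanner *et al.* [19].

Put $m=d-r$ and $\tau=n^{3/5}$. For $k\le m$, let $c_k$ and $c_k'$ be column $k$ and row $k$ of $S$, with their first $m$ coordinates set to zero. Let $e_k$ be the standard basis vectors. Take $L^\circ=ay\sum_{k\le r}\tilde u_k\tilde v_k^T$ from Lemma 2(c), and define
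$$L=L^\circ+\frac1\tau\sum_{k\le m}(\tau e_k+c_k)(\tau e_k+c_k')^T,\qquad L'=L^\circ+\frac1\tau\sum_{k\le m}c_kc_k'^T.$$
Both matrices have rank at most $d$. W.h.p. $\|L'-L^\circ\|_F=O(n^{2/5})=o(a)$. Lemma 3 and (4) therefore give
$$G(L'/a)+r\gamma/2\ge ry^2/2-C\varepsilon-o(1).$$

The matrices $L$ and $L'$ differ in $m$ diagonal entries, which changes the loss by $O(\sqrt\tau)$. They also differ in $2m(n-m)$ entries of the first $m$ rows and columns. On these entries $D-L=O(b)$, whereas $D-L'=S+O(b)$. Since $\mathbb E|S_{11}|^{1/2}=2$,
$$G(L/a)=G(L'/a)+4\omega m+o(1).$$
The penalty of $L$ in (1) is $O(\lambda\sqrt\tau)=o(n)$. Letting $\varepsilon\to0$, the optimal value of (2), plus $r\gamma/2$, is at least $ry^2/2+4\omega m-o(1)$.

On any fixed ball $\|M\|_F\le\rho$, Proposition 1 bounds the same quantity by $ry^2/2+2m+o(1)$. Since $\omega>1/2$, w.h.p. no global minimizer lies in that ball. ∎

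## 6 Conclusions and Discussions

Under its own noise law, and in the fixed-rank regime studied here, the tuned double nuclear norm model can be improved exactly when $1<\gamma<5$, and by at most 25% in squared error. The proof locates the gap in the penalty. A Schatten-$1/2$ penalty either removes a singular value of $Y$ or keeps at least two thirds of it. The optimal estimator keeps the fraction $(\gamma-1)/(\gamma+1)$, which reaches two thirds at $\gamma=5$.

These results concern global minimizers and dense i.i.d. noise. They do not describe the output of the ADMM in [1], or its experiments with sparse uniform outliers. At $\alpha=1/2$ the error terms in our proofs decay only logarithmically, so the limits need not be accurate at small sizes.

We do not know whether the entrywise bound in Theorem 3 can be removed. Proposition 1 handles coherent matrices by using $J\to\infty$, which holds only at $\alpha=1/2$.

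## Appendix A: Proof of Lemma 1

We use $f\le1$ and
$$\big||x+t|^\alpha-|x|^\alpha\big|\le\min\{|t|^\alpha,|t||x|^{\alpha-1}\}.\tag{16}$$
Apply this at $x=S+t'$ with shift $t-t'$. If $u\le1$, the mean square is at most
$$u^2+2u^{2\alpha+1}+2u^2\int_u^1x^{2\alpha-2}dx.$$
If $u>1$, it is at most $u^2$. This proves the first bound in (a).

Since $f'=-\psi f$, Fubini's theorem gives $\Phi'(t)=\int_0^t\mathbb E[\psi(S+v)\psi(S)]\,dv$. By scaling, the region $|S|\le2|v|$ contributes $O(|v|^{2\alpha-1})$ to the inner expectation. Outside that region, $|\psi(S+v)-\psi(S)|\le C|v||S|^{\alpha-2}$. Hence
$$\Phi''(v)=J_{2|v|}+O(|v|^{2\alpha-1})\quad\text{for almost every }v.\tag{17}$$
This gives the bound on $\Phi'$ for $|t|\le1$. For $|t|>1$, use $|\Phi'(t)|\le\mathbb E|\psi(S+t)|\le C$.

For (b), the pointwise bound follows from (16) and $|\psi_\beta|\le\beta^{\alpha-1}$. On $|S|\le4\beta$, bound $R$ by (16) plus $|t\psi_\beta(S)|$. On $|S|>4\beta$, Taylor's theorem gives $|R|\le Ct^2|S|^{\alpha-2}$. Integrating the squares proves the bound on $\mathbb ER^2$. By symmetry, $\mathbb ER=\Phi(t)$. For $|v|\le2\beta$,
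$$|J_{2|v|}-J_\beta|\le C\beta^{2\alpha-1}\log(\mathrm e+\beta/|v|).$$
Integrating (17) twice proves the bound on the mean.

For (c), the difference $|\psi_\beta(x+t)-\psi_\beta(x)|$ is at most $C\beta^{\alpha-1}$ on $|x|\le2\beta$, and at most $C\beta|x|^{\alpha-2}$ elsewhere. Its square and its product with $|\psi|$ both have integral $O(\beta^{2\alpha-1})$. Finally, $\mathbb E\psi_\beta(S+t)=\int_0^t\mathbb E[\psi_\beta(S+v)\psi(S)]\,dv$. ∎

## Appendix B: Proof of Lemma 2

The entries of $W$ are i.i.d. and symmetric, have variance $(1+o(1))/n$, and are bounded by $n^{-1/5}$ for large $n$. The Marchenko–Pastur law under the Lindeberg condition [20] gives the semicircle limit for $\mathcal D(W)$.

We also use the following bounds [21]. Suppose an $n\times n$ matrix $A$ has independent centered entries with variance at most $\sigma^2/n$ and absolute value at most $\sigma_*$. Then
$$\mathbb E\|A\|\le C(\sigma+\sigma_*\sqrt{\log n}).\tag{18}$$
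If the entries are symmetric, then w.h.p. $\|A\|\le(2+\varepsilon)\sigma+C_\varepsilon\sigma_*\sqrt{\log n}$. Thus $\|W\|\to2$. Both limits are classical for Gaussian $W$.

The rest follows the resolvent method of [7]. It suffices to take $h=0$, since the argument works for any signal strength. Put $A_\pm=(2n)^{-1/2}\binom P{\pm Q}$ and $A=(A_+\ A_-)$. Then
$$\mathcal D(Y)=\mathcal D(W)+\sqrt\gamma(A_+A_+^T-A_-A_-^T).$$
Let $\mathcal G(z)=(zI-\mathcal D(W))^{-1}$. Computing means and variances given $W$ shows that $A^T\mathcal G(z)A\to s(z)I_{2r}$ for $z\notin[-2,2]$. For nonreal $z$, the resolvent identity then gives
$$A_\pm^T(zI-\mathcal D(Y))^{-1}A_\pm\to\big(1/s(z)\mp\sqrt\gamma\big)^{-1}I_r.$$
The associated matrix-valued spectral measures therefore converge weakly. Writing $z=w+1/w$ with $w=1/s(z)$ shows that the only possible atom of each limit is at $\pm y$, with mass $qI_r$.

By Weyl's inequality, w.h.p. at most $r$ eigenvalues of $\mathcal D(Y)$ exceed $2+\varepsilon$. If $\gamma>1$, the atom has rank $r$, so exactly $r$ eigenvalues tend to $y$. If $\gamma\le1$, then $\sqrt\gamma\,s(2+\varepsilon)<1$. In that case w.h.p. $\sqrt\gamma A_+A_+^T\prec(2+\varepsilon)I-\mathcal D(W)$, and there are no outliers. Interlacing and the semicircle law complete (a).

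For (b), the unit eigenvector $\mathbf x_k=2^{-1/2}\binom{u_k}{v_k}$ satisfies
$$u_k^TXv_k/n=|A_+^T\mathbf x_k|^2-|A_-^T\mathbf x_k|^2.$$
If $\gamma>1$, let $E=(\mathbf x_1,\dots,\mathbf x_r)$. Then $A_+^TEE^TA_+\to qI_r$ and $A_-^TE\to0$. As $A_+^TE$ is square, also $E^TA_+A_+^TE\to qI_r$, so each of these overlaps tends to $q$. The remaining overlaps, or all of them if $\gamma\le1$, tend to zero uniformly, because the limiting measures have no atoms in $[0,2]$. Their absolute values sum to at most $\|A\|_F^2=O(1)$. This proves (b).

For (c), if $\gamma>1$, take the normalized columns of $\mathcal G(y)A_+$ as the first $r$ vectors. Before normalization their Gram matrix tends to $-s'(y)I_r$. Moreover, $(yI-\mathcal D(Y))\mathcal G(y)A_+\to0$, because $\sqrt\gamma\,s(y)=1$.

For the other vectors, or all of them if $\gamma\le1$, project independent Gaussian vectors onto the spectral subspace of $\mathcal D(Y)$ for $[2-\varepsilon,2]$, and normalize. We may assume $\varepsilon<1$. This subspace has dimension at least $c_\varepsilon n$ w.h.p.

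In both constructions, up to a bounded normalizing factor, each coordinate is conditionally Gaussian with variance $O_\varepsilon(1/n)$. This gives the coordinate bound. The vectors are asymptotically orthonormal and lie asymptotically in the positive spectral subspace, which $\operatorname{diag}(I,-I)$ maps to the negative one. Their upper and lower halves, multiplied by $\sqrt2$, are therefore the required systems. ∎

## Appendix C: Proof of Lemma 3

Condition on $X$ with $\|M^*\|_F\le C$. Let $\rho\ge2$ and $\varepsilon\le1$ be powers of two, and put $l=\log(\rho/\varepsilon)$. The matrices of rank at most $d$ and Frobenius norm at most $\rho$ have an $\varepsilon$-net $\mathcal N_{\rho,\varepsilon}$ of size at most $\mathrm e^{Cnl}$ [22, Lemma 3.1].

Take $M,M'\in\mathcal N_{\rho,\varepsilon}\cup\mathcal N_{\rho,\varepsilon/2}$ at distance at most $3\varepsilon$. Put $u_e=a|M_e-M_e'|$, so that $\sum u_e^2\le C\varepsilon^2n/J$. We bound $n(G(M)-G(M'))$ in three parts.

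- *Mean.* Lemma 1(a) gives $|\Phi'(t)|\le CJ(|t|+\theta)$. By Cauchy–Schwarz, the mean is $O(\varepsilon\rho n)$.
- *Large increments.* By (16), the centered summands with $u_e>\varepsilon$ total at most $2\varepsilon^{\alpha-2}\sum u_e^2\le C\varepsilon^\alpha n$ in absolute value.
- *Small increments.* The other centered summands are bounded by $2\varepsilon^\alpha$. Their total variance is at most
$$C\sum_eu_e^2\Lambda(u_e)\le C\Lambda(\varepsilon\theta)\sum_e(u_e^2+\varepsilon^2\theta^2)\le C\varepsilon^2nl.$$

By Bernstein's inequality and a union bound, with probability at least $1-\mathrm e^{-nl}$ all these pairs satisfy
$$|G(M)-G(M')|\le C(\varepsilon\rho+\varepsilon^\alpha l)\le C\rho\varepsilon^{1/4}.$$
The failure probabilities sum to $o(1)$ over all $\rho$ and $\varepsilon$.

For arbitrary $M,M'$, choose $\rho$ comparable to $1+\|M\|_F$ and $\varepsilon$ comparable to their distance. Approximate both matrices in the nets at scales $\varepsilon,\varepsilon/2,\dots$. Summing the geometric series and using the continuity of $G$ proves the first inequality.

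For the second, (3) and Markov's inequality give $G\le C\log\rho$ on $\mathcal N_{\rho,\rho^{-4}}$ with probability at least $1-\rho^{-n}$. The first inequality extends this to the ball of radius $\rho$. Now sum the failure probabilities over $\rho$. ∎

## Appendix D: Proof of Theorem 1

**Upper bound.** Condition on $X$ with $\max|\theta X_e|\le b$. By Lemma 1(c), the entries of $Y'-W$ have means $(1+o(1))M_e^*$, uniformly in $e$, and variances $o(1/n)$. They are independent and bounded by $2n^{-1/5}$. Hence (18) gives $\|Y'-Y\|\to0$.

If $\gamma>1$, the gap $y>2$ implies that the sums $\sum_{k\le r}u_kv_k^T$ for $Y'$ and $Y$ differ by $o(1)$. By Lemma 2(b), the error tends to $1-2q^2+q^2=\mathcal E_*(\gamma)$. If $\gamma\le1$, the output is zero. The errors are uniformly integrable, so their means converge too.

**The Gaussian model.** Let $Y_\gamma$ be $\sqrt{\gamma/n}\,X$ plus standard Gaussian noise. The posterior mean is equivariant under left and right orthogonal transformations. Reflecting both vectors of one singular pair leaves $Y_\gamma$ unchanged, so the posterior mean is diagonal in the singular bases of $Y_\gamma$. By Jensen's inequality, Lemma 2(b) and uniform integrability,
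$$\mathbb E\|\mathbb E[X\mid Y_\gamma]\|_F^2\le\mathbb E\sum_k(u_k^TXv_k)^2=(rq^2+o(1))n^2.$$
The minimum mean squared error therefore satisfies
$$\operatorname{mmse}(X\mid Y_\gamma)\ge rn^2(\mathcal E_*(\gamma)-o(1)).\tag{19}$$

**Information in one entry.** Let $\mathcal S$ be side information such that $(X_e,\mathcal S)$ is independent of $S_e$. Put $t=\theta X_e$ and $u_t(x)=f(x-t)/f(x)-1$. The function $\chi(u)=(1+u)\log(1+u)-u$ equals $u^2/2+O(|u|^3)$ on $[-1,\infty)$. Hence the mutual information is
$$\begin{aligned}I(X_e;D_e\mid\mathcal S)&=\int\mathbb E\big[\chi(u_t)-\chi(\mathbb E[u_t\mid\mathcal S])\big]f\,dx\\&=\frac12\int\mathbb E\operatorname{Var}(u_t\mid\mathcal S)f\,dx+O\Big(\int\mathbb E|u_t|^3f\,dx\Big).\end{aligned}$$

For $|t|\le b$, the log-likelihood ratio is bounded by $b^\alpha$. Lemma 1(a,b) then gives
$$\int\big((u_t-t\psi_b)^2+|u_t|^3\big)f\,dx\le o(J)(t^2+\theta^2).$$
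The event $|t|>b$ contributes $o(1/n)$ to the expectation of the left side. This is because $|u_t|\le\mathrm e^{|t|^\alpha}$, $X_e$ has exponential tails, and $b/\theta$ has order $(\log n)^{10}$. Therefore, uniformly in $\mathcal S$,
$$\omega I(X_e;D_e\mid\mathcal S)=\frac\gamma{2n}\mathbb E\operatorname{Var}(X_e\mid\mathcal S)+o(1/n).\tag{20}$$

In a Gaussian channel, the derivative of mutual information with respect to the signal-to-noise ratio is half the mmse [23]. For a scalar input, the derivative of the mmse is minus the mean squared posterior variance [24], which here is bounded in absolute value by $\mathbb EX_e^4$. So an entry of $Y_\gamma$ also carries the information on the right side of (20).

**Replacement.** Let $\mathcal O=(\Omega,\mathcal P_\Omega(D))$. Fix $h>0$, and let $\widetilde Y_h$ be a further Gaussian observation of strength $h$ with independent noise. Replace the entries of $\mathcal O$ by those of $Y_\gamma$, one at a time. By the chain rule and (20), each of the $n^2$ replacements changes the mutual information by $o(1/n)$, whether or not $\widetilde Y_h$ is present. Gaussian strengths add, so
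$$I(X;\widetilde Y_h\mid\mathcal O)=I(X;Y_{\gamma+h})-I(X;Y_\gamma)+o(n).$$
By [23] and the monotonicity of the mmse, the left side is at most $\frac h{2n}\operatorname{mmse}(X\mid\mathcal O)$. The difference on the right is at least $\frac h{2n}\operatorname{mmse}(X\mid Y_{\gamma+h})$. With (19), this gives $\liminf\mathbb E\operatorname{err}(\widehat L)\ge\mathcal E_*(\gamma+h)$ for every estimator. Letting $h\downarrow0$ completes the proof. ∎
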